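# The Rationality Principle over Infinite Domains: With Function Symbols, Rational World View Existence Is Σ¹₄-Complete and Can Be Independent of ZFC

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen and Eiter (2025) base the meaning of disjunctive and epistemic logic programs on three principles: well-supportedness, minimality w.r.t. negation by default, and minimality w.r.t. epistemic negation. We apply their *rational semantics* to the Herbrand instantiations of finite programs with function symbols and ask two questions: (1) Which problems can such programs represent? (2) Do the three principles still determine what a program means? First, we show that, up to a fixed set of auxiliary atoms, the families of well-supported models are exactly the $\Sigma^1_1$ families. The proof hides an infinite witness in the head selection function. Second, we show that normal, disjunctive, normal epistemic and disjunctive epistemic programs represent exactly the $\Sigma^1_1$, $\Sigma^1_2$, $\Sigma^1_3$ and $\Sigma^1_4$ families of sets of natural numbers, respectively. Existence of an answer set or world view is complete for the same classes; only the first of the four cases is classical. Third, we construct a finite program that concludes $\neg p$ if every set of natural numbers is constructible, and $p$ otherwise. Another has a world view if $V=L$ and none if the continuum hypothesis fails. Thus, if ZFC is consistent, it does not settle the meaning of these programs. Finally, we give conditions under which forcing cannot change the conclusions of a program.

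## 1 Introduction

Answer set programming (ASP) describes a problem by a logic program. The solutions are read off the answer sets (Gelfond & Lifschitz, 1988, 1991) or, in the presence of the modal operators $\mathbf K$ and $\mathbf M$, off the world views (Gelfond, 1991). Beyond normal programs, it is disputed how these should be defined. Shen and Eiter (2025) approach the dispute through Gelfond's (2008) rationality principle, which forbids unforced beliefs. They split it into three requirements, informally:

- **(RP1)** An answer set makes a maximal set of atoms false.
- **(RP2)** A world view makes a maximal set of the program's epistemic negations true.
- **(RP3)** An answer set has a non-circular derivation, to which each applicable disjunctive rule contributes one alternative.

The models satisfying (RP3) are *well-supported*, and the minimal ones among them are the *rational answer sets*. Adding (RP2) gives the *rational world views*. For finite ground programs, Shen and Eiter place the resulting reasoning tasks within five levels of the polynomial hierarchy.

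Their definitions allow countably many atoms. They therefore apply unchanged to the Herbrand instantiation of a finite program with function symbols, the setting in which stable models were first defined. The Gelfond–Lifschitz (GL) semantics is well understood there. Answer set existence is $\Sigma^1_1$-complete for normal programs (Marek, Nerode, & Remmel, 1994), and disjunction does not raise this bound (Eiter & Gottlob, 1997). The reason is that minimality among the *classical* models of a reduct is an entailment problem, to which compactness applies. Principles (RP1) and (RP2) optimize over families that need not be compact. So we ask:

> **Q1:** Which problems can finite programs with function symbols represent under the rational semantics?

The principles are offered as a foundation for ASP semantics. One would expect such a foundation to fix the consequences of a program once its ground instances are given. This suggests a second question:

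> **Q2:** Do (RP1)–(RP3) determine the meaning of such a program, or can it depend on the surrounding universe of sets?

**Our answer to Q2.** The meaning can depend on the universe. We construct a finite program, with one constant and one unary function symbol, that provably has a rational world view. In Gödel's constructible universe $L$ it concludes $\neg p$. After one Cohen real is added, it concludes $p$.

This differs from Gödelian incompleteness, which already affects Horn programs. The two universes have the same natural numbers and the same ground rules. They agree on the brave and cautious GL-consequences of every program, and on which programs have a world view under Gelfond's (1991) semantics, called G91 below.

**Goal and main contributions.** We answer Q1 and Q2 for finite programs whose rules are built from quantifier-free formulas.

1. We characterize the families of well-supported models and of rational answer sets, up to a fixed set of auxiliary atoms (Theorem 1, Corollary 1). The tool is an infinite form of saturation, which erases a guess piece by piece as it is verified.
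2. We determine the expressive power and complexity of the four main program classes (Theorem 3, Corollary 2). Relative to G91, the rational base semantics and (RP2) each add one level of the analytical hierarchy (Theorem 4).
3. We show that the existence of world views, their consequences, and the number of rational answer sets can be independent of ZFC, provided ZFC is consistent (Theorems 5 and 6).
4. We identify cases in which forcing has no such effect (Theorem 7).

**Organisation.** Section 2 fixes notation, and Section 3 gives two examples. Sections 4 and 5 develop the constructions for answer sets and world views. Section 6 answers Q1, and Section 7 answers Q2. Section 8 discusses earlier work, and Section 9 concludes. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Programs and their rational semantics

A *program* $\Pi$ is a finite set of rules $H_1\mid\cdots\mid H_m\leftarrow B$. Here $B$ and the $H_i$ are Boolean combinations of atoms and *epistemic negations* $\mathbf{not}\,F$, where $F$ is a Boolean combination of atoms. Atoms may contain variables and function symbols. The connectives are classical, $\mathbf KF$ abbreviates $\neg\mathbf{not}\,F$, and $\mathbf MF$ abbreviates $\mathbf{not}\,\neg F$.

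A program is *normal* if $m=1$ in every rule, and *epistemic-free* if $\mathbf{not}$ does not occur. It is *simple* if each head is $\bot$ or a list of atoms separated by $\mid$, and each body is a conjunction of possibly negated expressions $A$, $\mathbf KA$, $\mathbf MA$ with $A$ an atom. The terms *simple disjunctive program* and *simple normal program* refer to epistemic-free programs.

A program stands for the set of its ground instances over the Herbrand universe, each instance counting as a separate rule. (Shen and Eiter substitute only constants for variables, which gives finitely many instances. Our results do not conflict with theirs.) The next two definitions apply to any countable ground program. An interpretation $I$ is a set of ground atoms, and $\neg I^-=\{\neg a: a\notin I\}$.

**Definition 1 (Rational answer sets; Shen & Eiter, 2025).** Let $I$ be a model of an epistemic-free ground program $P$. A *selection function* $sel$ for $I$ picks, from each rule whose body is true in $I$, a head formula that is true in $I$. Put $T^0=\emptyset$,
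$$T^{i+1}=\{sel(r): I\models body(r)\text{ and }T^i\cup\neg I^-\models body(r)\},$$
and $T^\infty=\bigcup_iT^i$. The model $I$ is *well-supported* if, for some $sel$, we have $T^\infty\cup\neg I^-\models p$ for all $p\in I$. We write $WS(P)$ for the set of well-supported models. Its $\subseteq$-minimal members are the *answer sets*, which form the set $AS(P)$.

Shen and Eiter define well-supportedness by well-founded orders and derive this fixpoint form in their Theorems 3 and 4. For infinite programs, their induction on chain length is to be read as induction along the order. If $P$ is simple, a rule whose body is true in $I$ fires once its positive body atoms are in $T^i$, and the final condition says $T^\infty=I$.

Let $Ep(\Pi)$ be the set of epistemic negations in the ground instances of $\Pi$. For $\Phi\subseteq Ep(\Pi)$, the *reduct* $\Pi^\Phi$ replaces $\mathbf{not}\,F$ by $\top$ if it is in $\Phi$, and by $\neg F$ otherwise. The *guess* $\Phi_{\mathcal A}$ of a collection $\mathcal A$ of interpretations consists of those $\mathbf{not}\,F\in Ep(\Pi)$ for which $F$ is false in some member of $\mathcal A$.

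**Definition 2 (Rational world views; Shen & Eiter, 2025).** A nonempty collection $\mathcal A$ is a *candidate* if $\mathcal A=AS(\Pi^{\Phi_{\mathcal A}})$. It is a *world view* if, in addition, no candidate has a strictly larger guess.

A candidate is determined by its guess, so we also speak of *candidate guesses* and *world view guesses*. Every candidate is an epistemic model: its members satisfy all rules when epistemic negations are evaluated in the candidate. An epistemic-free ground formula is *true in* $\mathcal A$ if it is true in every member.

The programs we construct use only the constant $0$ and the unary function symbol $s$. We write $n$ for $s^n(0)$ and $N{+}k$ for $s^k(N)$, and we put $q[X]=\{q(n):n\in X\}$.

### 2.2 The analytical hierarchy

Let $2^\omega$ be the set of subsets of $\omega=\{0,1,\dots\}$. For $X\subseteq\omega$, let $\bar X=\omega\setminus X$, and let $X(n)\in\{0,1\}$ be the characteristic function of $X$. The *join* $\langle X_0,\dots,X_{m-1}\rangle$ is $\{mn+i: i<m,\ n\in X_i\}$.

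A relation on numbers and sets is $\Sigma^1_k$ if it is definable, without set parameters, by $k$ alternating set quantifiers, the first existential, followed by an arithmetical formula. The complements of these relations are $\Pi^1_k$. Completeness refers to computable many-one reductions, and forcing means set forcing. We use the following standard facts (Moschovakis, 2009; Jech, 2003; for (F3), Lloyd, 1987).

- **(F1)** For $k\ge1$, both $\Sigma^1_k$ and $\Pi^1_k$ contain the arithmetical relations and are closed under $\wedge$, $\vee$, number quantifiers and recursive substitution. Both are contained in $\Sigma^1_{k+1}\cap\Pi^1_{k+1}$.
- **(F2)** For every $\Sigma^1_1$ relation $C\subseteq(2^\omega)^m$ there are recursive relations $E_\sigma\subseteq\omega^2$, for $\sigma\in\{0,1\}^m$, such that $(X_1,\dots,X_m)\in C$ iff there is a *run* on this tuple. A run is a sequence $a_0=0,a_1,a_2,\dots$ with $(a_n,a_{n+1})\in E_{X_1(n)\cdots X_m(n)}$ for all $n$. This is the tree normal form, with the nodes numbered and the root numbered $0$.
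- **(F3)** Any finitely many recursive relations are defined by predicates in the least model of a finite definite Horn program over $0$ and $s$. The constructions in (F2) and (F3) are effective.
- **(F4)** (Shoenfield) Forcing does not change the truth value of $\Sigma^1_2$ or $\Pi^1_2$ statements about sets in the ground model. Hence a $\Pi^1_3$ statement about such sets that holds in a forcing extension also holds in the ground model.
- **(F5)** The relation "$Y\in L[X]$" on $2^\omega$ is $\Sigma^1_2$. For $X\subseteq\omega$, the model $L[X]$ satisfies the continuum hypothesis (CH).
- **(F6)** (Kondô–Addison) Every $\Sigma^1_2$ subset of $2^\omega$ is the one-to-one projection of a $\Pi^1_1$ subset of $2^\omega\times2^\omega$.

## 3 Examples of Programs in Which Minimization Fails

For finite ground programs, (RP1) and (RP2) choose among the available solutions and never discard all of them. With function symbols they can.

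**Example 1 (Failure of RP1).** Each day offers an inspection or routine work. For every day, there must be an inspection on that day or later.
$$\begin{array}{ll}
\mathit{routine} & \mathit{covered}(N)\leftarrow \mathit{inspect}(N)\\
\mathit{inspect}(N)\mid \mathit{routine}\qquad & \mathit{covered}(N)\leftarrow \mathit{covered}(N{+}1)\\
& \bot\leftarrow\neg \mathit{covered}(N)
\end{array}$$
Suppose $\mathit{inspect}(n)$ is selected exactly for $n\in W$. Then $\mathit{covered}(n)$ is derived iff $W$ has an element $\ge n$. So the well-supported models are the sets $\{\mathit{routine}\}\cup \mathit{inspect}[W]\cup \mathit{covered}[\omega]$ with $W$ infinite. None is minimal, and there is no answer set.

**Example 2 (Failure of RP2).** Everyone is presumed present, but infinitely many people are absent.
$$\begin{array}{ll}
\mathit{present}(N)\leftarrow\mathbf M\,\mathit{present}(N)\qquad & \mathit{gap}(N)\leftarrow\neg \mathit{present}(N)\\
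\bot\leftarrow\neg \mathit{gap}(N) & \mathit{gap}(N)\leftarrow \mathit{gap}(N{+}1)
\end{array}$$
The candidates are the singletons $\{\mathit{present}[G]\cup \mathit{gap}[\omega]\}$ with $\bar G$ infinite, and their guesses grow with $G$. No guess is maximal, and there is no world view.

These failures can be put to use. An object that is never optimal can defeat another object without becoming a solution itself. In this way minimization expresses a universal set quantifier.

## 4 Characterizing Well-Supported Models and Rational Answer Sets

### 4.1 Hiding a witness in the selection function

In the saturation technique of Eiter and Gottlob (1995), a successful test makes all guessing atoms true. Derivations are finite, so a test of an infinite run is never complete, and it cannot trigger saturation as a whole. We therefore guess the states of the run independently. We erase state $n$ after comparing it with state $n+1$, which remains intact until the next comparison.

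Let $C\subseteq2^\omega\times2^\omega$ be $\Sigma^1_1$, with relations $E_{ij}$ as in (F2). By (F3), let $H$ be a definite program that defines them by predicates $e_{ij}$ and otherwise uses fresh predicates. For an atom $A$, write $A^1=A$ and $A^0=\neg A$. The program $P_C$ consists of $H$ and the following rules, where (6) is present for all $i,j\in\{0,1\}$:
$$\begin{array}{lr}
d(0) & (1)\\
u(N)\mid d(0) & (2)\\
v(0,0) & (3)\\
r(N{+}1,0) & (4)\\
v(N,S)\mid r(N,S{+}1)\leftarrow r(N,S) & (5)\\
d(N{+}1)\leftarrow d(N)\wedge v(N,S)\wedge v(N{+}1,S')\wedge e_{ij}(S,S')\wedge g(N)^i\wedge u(N)^j\quad & (6)\\
v(N,S)\leftarrow d(N{+}1) & (7)\\
r(N,S)\leftarrow d(N{+}1) & (8)\\
\bot\leftarrow\neg d(N) & (9)
\end{array}$$
The predicate $g$ is an input and occurs only in bodies. Rule (2) guesses a set $U$. Rules (3)–(5) guess the states, with $v(n,a)$ meaning $a_n=a$. Rule (6) checks one step, and rules (7) and (8) erase the state just left.

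Let $D$ be the least model of $H$ together with all ground atoms of $d$, $v$ and $r$.

**Theorem 1.** *For every $\Sigma^1_1$ relation $C\subseteq 2^\omega\times 2^\omega$ and every $G\subseteq\omega$,*
$$WS(P_C\cup g[G])=\{\,g[G]\cup u[U]\cup D:(G,U)\in C\,\}.$$

The run leaves no trace in the model. Inclusion between these models is therefore inclusion between the sets $U$, and (RP1) acts on $U$ alone. Below, ground atoms are identified with numbers when an interpretation is viewed as a member of $2^\omega$.

**Corollary 1.** *For every epistemic-free program $\Pi$, the family $WS(\Pi)$ is $\Sigma^1_1$. Conversely, for every $\Sigma^1_1$ family $C\subseteq 2^\omega$ there are a simple disjunctive program $\Pi$ and a fixed set $D$ of auxiliary atoms such that*
$$WS(\Pi)=\{u[U]\cup D:U\in C\},\qquad AS(\Pi)=\{u[U]\cup D:U\text{ is minimal in }C\}.$$

In particular, $WS(\Pi)$ need not be a Borel set. The GL answer sets of a simple disjunctive program, in contrast, always form an arithmetical family.

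### 4.2 Expressing a set quantifier by minimality

For $R\subseteq(2^\omega)^3$, let $C(R)$ consist of the following joins:

- (a) $\langle X,\bar X,Y,\bar Y,\omega,\omega,\omega\rangle$, for all $X$ and $Y$;
- (b) $\langle X,\bar X,Y,\bar Y,Z,\bar Z,W\rangle$, whenever $R(X,Y,Z)$ holds and $W$ is infinite.

The set $W$ plays the same role as in Example 1.

**Lemma 1.** *The minimal members of $C(R)$ are exactly the members of form (a) with $\forall Z\,\neg R(X,Y,Z)$. If $R$ belongs to $\Sigma^1_1$, $\Pi^1_1$ or $\Pi^1_2$, then $C(R)$ and $\{\bar U:U\in C(R)\}$ belong to the same class.*

## 5 Constructing Rational World Views

A world view can test a property of all answer sets. We first determine which tests are available, and then let (RP2) maximize over the inputs that pass.

**Definition 3 (Acceptance).** Let $P$ be a simple disjunctive program in which $g$ occurs only in bodies, and let $b$ be a ground atom whose predicate is not $g$. The pair $(P,b)$ *accepts* $G\subseteq\omega$ if $AS(P\cup g[G])$ is nonempty and none of its members contains $b$.

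**Lemma 2.** *Every $\Pi^1_2$ family $A\subseteq 2^\omega$ is the family of sets accepted by some pair $(P,b)$. If $A$ is $\Pi^1_1$, then $P$ can be chosen normal.*

Let $\mathit{Epi}(P,b)$ be $P$ together with three further rules:
$$\begin{array}{lr}
g(N)\leftarrow\mathbf M\,g(N)\qquad\qquad & (10)\\
\bot\leftarrow\mathbf K\,b & (11)\\
\bot\leftarrow\mathbf M\,b\wedge\neg b & (12)
\end{array}$$
Rule (10) is a non-ground form of $p\leftarrow\mathbf Mp$, the example that motivates (RP2). Rules (11) and (12) cannot be replaced by $\bot\leftarrow\mathbf M\,b$. The reduct would turn that rule into $\bot\leftarrow b$, which removes the answer sets we want to detect.

**Theorem 2.** *The candidates of $\mathit{Epi}(P,b)$ are exactly the collections $AS(P\cup g[G])$ for which $(P,b)$ accepts $G$. Such a candidate is a world view iff $G$ is maximal among the accepted sets.*

## 6 Expressiveness and Complexity

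### 6.1 Expressiveness of the rational semantics

**Definition 4 (Representation).** Fix a unary predicate $o$. The *output* of an answer set or world view is the set of all $n$ such that $o(n)$ is true in it. An epistemic-free program *represents* the family of outputs of its answer sets. An epistemic program represents the family of outputs of its world views.

**Overview of the results.** Table 1 assigns a level of the analytical hierarchy to each program class.

| program | normal | disjunctive |
|---|---|---|
| epistemic-free | $\Sigma^1_1$ (NP) | $\Sigma^1_2$ (NP) |
| epistemic | $\Sigma^1_3$ ($\Sigma^p_2$) | $\Sigma^1_4$ ($\Sigma^p_3$) |

*Table 1: Expressive power and complexity of existence with function symbols. Parentheses give the complexity of existence for finite ground simple programs (Shen & Eiter, 2025).*

**Derivation of the results.** The upper bounds rest on the following lemma.

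**Lemma 3.** *Let $k=1$ for normal programs and $k=2$ for arbitrary programs. Uniformly in $\Pi$:*

1. *"$I\in WS(\Pi^\Phi)$" is $\Sigma^1_1$, and is arithmetical for normal programs.*
2. *"$I\in AS(\Pi^\Phi)$" is $\Sigma^1_k$.*
3. *"$\Phi$ is a candidate guess" is the conjunction of a $\Sigma^1_k$ and a $\Pi^1_k$ condition.*
4. *"$\Phi$ is a world view guess" is $\Pi^1_{k+1}$.*

The constructions of Sections 4 and 5 attain these bounds.

**Theorem 3.** *Consider a program class in Table 1, with entry $\Sigma^1_\ell$. A family $\mathcal F\subseteq2^\omega$ is represented by a program of this class iff $\mathcal F$ is $\Sigma^1_\ell$. The program can be chosen simple and over $0$ and $s$, and it can be computed from a $\Sigma^1_\ell$ definition of $\mathcal F$.*

**Corollary 2.** *For a program class with entry $\Sigma^1_\ell$, existence of an answer set, respectively a world view, is $\Sigma^1_\ell$-complete. Truth of a ground atom in some answer set or world view is also $\Sigma^1_\ell$-complete, and truth in all of them is $\Pi^1_\ell$-complete. Hardness holds for simple programs over $0$ and $s$.*

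**Remark 1.** The ground disjunctive rules in our constructions have pairwise different sets of head atoms. The lower bounds therefore do not depend on how duplicate rules are counted. They also hold for the determining inference semantics (Shen & Eiter, 2019), which requires equal selections from equal heads.

### 6.2 Comparison with existing semantics

For simple epistemic programs, Definition 2 can be varied in two independent ways. One may use the GL answer sets of the reduct, after simplifying truth constants and double negations. One may also drop (RP2) and admit all candidates. GL answer sets together with (RP2) give the semantics of Shen and Eiter (2016) on these programs.

**Theorem 4.** *For simple epistemic programs, world view existence under the four variants is complete for the classes in Table 2. Under G91 it is $\Sigma^1_2$-complete.*

| answer sets of the reduct | without (RP2) | with (RP2) |
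|---|---|---|
| GL | $\Sigma^1_2$ | $\Sigma^1_3$ |
| rational | $\Sigma^1_3$ | $\Sigma^1_4$ |

*Table 2: World view existence for simple epistemic programs with function symbols.*

## 7 Dependence on the Universe of Sets

### 7.1 Programs whose meaning is not absolute

By (F4), forcing cannot change the answer to a $\Sigma^1_2$ question. Table 2 shows that either change to the semantics takes world view existence beyond that level.

**Theorem 5.** *There are simple epistemic programs $\Pi_1,\Pi_2,\Pi_3$ over $0$ and $s$, with $\Pi_1$ normal, and a ground atom $p$, such that ZFC proves the following.*

1. *$\Pi_1$ has a world view iff $2^\omega\not\subseteq L$.*
2. *$\Pi_2$ has a world view. If $2^\omega\subseteq L$, then $\neg p$ is true in all its world views. Otherwise $p$ is true in all its world views.*
3. *$\Pi_3$ has a world view iff $2^\omega\subseteq L[X]$ for some $X\subseteq\omega$. In particular, it has one if $V=L$, and none if CH fails.*

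Starting from $L$, adding one Cohen real thus gives $\Pi_1$ a world view and reverses the conclusion of $\Pi_2$. Adding $\aleph_2$ Cohen reals leaves $\Pi_3$ without a world view. So if ZFC is consistent, it decides none of these three questions.

Being more selective does not remove the effect. Any semantics that always keeps a nonempty subset of the rational world views of $\Pi_2$ inherits item 2.

For epistemic-free programs, the number of answer sets can depend on the universe.

**Theorem 6.** *There is a simple disjunctive program that, provably in ZFC, has exactly $|2^\omega\cap L|$ rational answer sets. If ZFC is consistent, then each of the following is consistent with it: this number is $\aleph_0$; it is $2^{\aleph_0}$; it lies strictly between the two. In contrast, every simple disjunctive program has at most $\aleph_0$ or exactly $2^{\aleph_0}$ GL answer sets.*

### 7.2 Conditions that ensure absoluteness

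A forcing extension contains new interpretations, so we compare world views across universes by their guesses.

**Theorem 7.** *Let $\Pi$ be a program, and let $V'$ be a forcing extension of the universe $V$.*

1. *For $\Phi\in V$, the two universes agree on whether $\Phi$ is a candidate guess. They also agree on whether a given epistemic-free ground formula holds in some, or in all, answer sets of $\Pi^\Phi$.*
2. *If $\Pi$ is normal, they agree on whether a given $\Phi\in V$ is a world view guess.*
3. *If no variable occurs inside an epistemic negation of $\Pi$, they have the same world view guesses.*
4. *If $\Pi$ has exactly one world view in $V$ and in every forcing extension of $V$, then its guess is the same in $V$ and $V'$.*

Theorem 5 is thus sharp in several respects. By item 1, forcing does not change the brave or cautious consequences of an epistemic-free program. By item 2, it can create world views of a normal program but cannot destroy them, so $\Pi_2$ needs disjunction. By item 3, a non-ground modal literal is necessary; our programs have just one, in rule (10). By item 4, $\Pi_2$ cannot be replaced by a program whose world view is provably unique.

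## 8 Related Work

**Programs with function symbols.** The $\Sigma^1_1$ entry of Table 1 is classical (Marek et al., 1994; see also Schlipf, 1995). Eiter and Gottlob (1997) showed that disjunctive stable models stay at this level, and we use their compactness argument in Theorem 4. Corollary 2 shows that their result does not carry over to rational answer sets.

**Minimal models.** Etherington, Mercer, and Reiter (1985) discuss satisfiable theories without minimal models. Schlipf (1987) proved that existence of a countably infinite minimal model of a first-order sentence is $\Sigma^1_2$-complete. This is the closest predecessor of our $\Sigma^1_2$ entry, and Lemma 1 is an abstract form of the same phenomenon. For logic programs, one must also keep auxiliary atoms from disturbing the inclusion order. Theorem 1 does so by adapting saturation (Eiter & Gottlob, 1995). It is similar in spirit to Harel's (1991) encoding of infinite tree branches by Hamiltonian paths, where the witness lies in the order in which a fixed set is visited.

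**Disjunction and epistemic negation.** Aguado, Cabalar, Muñiz, Pérez, and Vidal (2025) relate head selection to forks and justified models for finite programs. Shen and Eiter (2016) introduced the maximization of epistemic negations and showed that query evaluation then lies one polynomial level above existence. Theorem 2 follows their pattern of an epistemic guess and a check over all answer sets. Eiter, Fichte, Hecher, and Woltran (2024) classify non-ground epistemic programs without function symbols. Those programs have finite instantiations, so maximality does not affect existence. We know of no earlier classification of rational answer sets or of world views with function symbols.

**Absoluteness.** Set-theoretic questions also arise for circumscription over uncountable domains (Schlipf, 1986) and for the revision theory of truth (Löwe & Welch, 2001). In Theorem 5, the domain is the Herbrand universe of a finite program in Gelfond's original syntax. The statements about $L$ that we encode are standard examples of non-absoluteness.

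## 9 Conclusion

With function symbols, the four main program classes under the rational semantics capture the first four existential levels of the analytical hierarchy. Two mechanisms account for this. A selection function can carry an infinite witness that is invisible in the model, and a minimization that fails can express a universal set quantifier. As a result, (RP1)–(RP3) do not give every finite program a meaning independent of the universe of sets, although Theorem 7 identifies classes whose conclusions forcing cannot change.

We have not treated quantifiers inside rule formulas. It also remains open which of the decidable classes of programs with function symbols known for the GL-semantics stay decidable under the rational semantics.

## References

Aguado, F., Cabalar, P., Muñiz, B., Pérez, G., & Vidal, C. (2025). Comparing non-minimal semantics for disjunction in answer set programming. arXiv:2507.18198.

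Eiter, T., Fichte, J. K., Hecher, M., & Woltran, S. (2024). Epistemic logic programs: Non-ground and counting complexity. In *Proc. IJCAI*. Extended version: arXiv:2503.04731.

Eiter, T., & Gottlob, G. (1995). On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence, 15*.

Eiter, T., & Gottlob, G. (1997). Expressiveness of stable model semantics for disjunctive logic programs with functions. *Journal of Logic Programming, 33*.

Etherington, D. W., Mercer, R. E., & Reiter, R. (1985). On the adequacy of predicate circumscription for closed-world reasoning. *Computational Intelligence, 1*.

Gelfond, M. (1991). Strong introspection. In *Proc. AAAI*.

Gelfond, M. (2008). Answer sets. In *Handbook of Knowledge Representation*. Elsevier.

Gelfond, M., & Lifschitz, V. (1988). The stable model semantics for logic programming. In *Proc. ICLP/SLP*.

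Gelfond, M., & Lifschitz, V. (1991). Classical negation in logic programs and disjunctive databases. *New Generation Computing, 9*.

Harel, D. (1991). Hamiltonian paths in infinite graphs. *Israel Journal of Mathematics, 76*.

Jech, T. (2003). *Set Theory* (3rd ed.). Springer.

Lloyd, J. W. (1987). *Foundations of Logic Programming* (2nd ed.). Springer.

Löwe, B., & Welch, P. D. (2001). Set-theoretic absoluteness and the revision theory of truth. *Studia Logica, 68*.

Marek, V. W., Nerode, A., & Remmel, J. B. (1994). The stable models of a predicate logic program. *Journal of Logic Programming, 21*.

Moschovakis, Y. N. (2009). *Descriptive Set Theory* (2nd ed.). American Mathematical Society.

Schlipf, J. S. (1986). How uncomputable is general circumscription? In *Proc. LICS*.

Schlipf, J. S. (1987). Decidability and definability with circumscription. *Annals of Pure and Applied Logic, 35*.

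Schlipf, J. S. (1995). The expressive powers of the logic programming semantics. *Journal of Computer and System Sciences, 51*.

Shen, Y.-D., & Eiter, T. (2016). Evaluating epistemic negation in answer set programming. *Artificial Intelligence, 237*.

Shen, Y.-D., & Eiter, T. (2019). Determining inference semantics for disjunctive logic programs. *Artificial Intelligence, 277*.

Shen, Y.-D., & Eiter, T. (2025). Refining Gelfond's rationality principle: Towards more comprehensive foundational principles for answer set semantics. arXiv:2507.01833.

## Appendix A. Proofs of Theorems and Lemmas

**Proof of Theorem 1.**

($\supseteq$) Let $a_0,a_1,\dots$ be a run on $(G,U)$, and put $I=g[G]\cup u[U]\cup D$. Then $I$ satisfies $H$, the facts $g[G]$ and (9). Every instance of (1)–(8) has a head atom in $D$. So $I$ is a model.

In (2), select $u(n)$ if $n\in U$, and $d(0)$ otherwise. In the instance $N=m$, $S=a$ of (5), select $v(m,a)$ if $a=a_m$, and $r(m,a+1)$ otherwise. All selected atoms are in $I$.

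Now $T^\infty$ contains $g[G]$, $u[U]$ and the least model of $H$. By (3)–(5), it contains $v(m,a_m)$ for every $m$. By (1), (6) and induction on $n$, it contains every $d(n)$. By (7) and (8), it contains all atoms of $v$ and $r$. Hence $T^\infty=I$.

($\subseteq$) Let $I$ be well-supported via $sel$. By (7)–(9), $I$ contains all atoms of $d$, $v$ and $r$. The predicates of $H$ are derived only by $H$, and $g$ only by the facts $g[G]$. So $I=g[G]\cup u[U]\cup D$ for some $U$.

Let $t_n$ be the least $t$ with $d(n)\in T^t$. Every rule for $d(n+1)$ has $d(n)$ in its body, so $t_0<t_1<\cdots$.

*Claim.* For each $m$, the set $T^{t_{m+1}}$ contains exactly one atom $v(m,a_m)$, and $a_0=0$.

There is at least one such atom, since one is needed to derive $d(m+1)$. As $d(m+1)\notin T^{t_{m+1}-1}$, no instance of (7) or (8) with $N=m$ has contributed to $T^{t_{m+1}}$. So its atoms $v(m,\cdot)$ and $r(m,\cdot)$ come from (3)–(5).

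For $m=0$, these rules derive no atom $r(0,\cdot)$, and hence only $v(0,0)$. For $m>0$, they derive $v(m,a)$ only if $sel$ picks the $v$-atom in the instance $N=m$, $S=a$ of (5), and the $r$-atom in all instances $N=m$, $S<a$. At most one $a$ has this property. This proves the claim.

Consider an instance of (6) that puts $d(n+1)$ into $T^{t_{n+1}}$. Its body atoms $v(n,a)$ and $v(n+1,a')$ lie in $T^{t_{n+1}-1}$, which is contained in both $T^{t_{n+1}}$ and $T^{t_{n+2}}$. By the claim, $a=a_n$ and $a'=a_{n+1}$. The body is true in $I$, so $(a_n,a_{n+1})\in E_{G(n)U(n)}$. Thus $(a_n)_n$ is a run, and $(G,U)\in C$. ∎

**Proof of Corollary 1.** The first statement is Lemma 3(1), proved below. For the second, apply Theorem 1 to $2^\omega\times C$ and $G=\emptyset$. ∎

**Proof of Lemma 1.** A member of form (b) is not minimal, because $W$ stays infinite when an element is removed. Two comparable members have the same $X$ and $Y$, because these sets occur together with their complements. A member of form (a) strictly contains every member of form (b) with the same $X$ and $Y$. It is therefore minimal iff there is no such member, that is, iff $\forall Z\,\neg R(X,Y,Z)$. The second statement follows from (F1). ∎

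**Proof of Lemma 2.**

*The $\Pi^1_2$ case.* Choose a $\Sigma^1_1$ relation $R$ such that $G\notin A$ iff $\exists Y\,\neg R(G,Y)$. Let $R_G(X,Y,Z)$ mean $R(G,Y)$. By Lemma 1, $C(R_G)$ has a minimal member iff $G\notin A$.

Let $C'$ consist of the pairs $(G,U)$ such that
$$U=\{1\}\quad\text{or}\quad U=\{0\}\cup\{n+2:n\in U'\}\text{ for some }U'\in C(R_G).$$
This relation is $\Sigma^1_1$. For fixed $G$, the minimal sets $U$ are $\{1\}$ and those arising from minimal members of $C(R_G)$. By Theorem 1, $P_{C'}\cup g[G]$ therefore always has an answer set, and it has one containing $u(0)$ iff $G\notin A$. So $(P_{C'},u(0))$ accepts exactly the members of $A$.

*The $\Pi^1_1$ case.* Apply (F2) to the complement of $A$, and let $H$ define $E_0,E_1$ by predicates $e_0,e_1$. Let $P$ consist of $H$, the facts (1), (3), (4), and the following rules, with $i\in\{0,1\}$:
$$\begin{array}{l}
v(N,S)\leftarrow r(N,S)\wedge\neg r(N,S{+}1)\\
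r(N,S{+}1)\leftarrow r(N,S)\wedge\neg v(N,S)\\
d(N{+}1)\leftarrow d(N)\wedge v(N,S)\wedge v(N{+}1,S')\wedge e_i(S,S')\wedge g(N)^i\\
b\leftarrow\neg b'\qquad\quad b'\leftarrow\neg b\qquad\quad\bot\leftarrow b\wedge\neg d(N)
\end{array}$$
For normal programs, answer sets and well-supported models coincide (see the proof of Lemma 3).

Let $I$ be an answer set of $P\cup g[G]$. Each atom of $I$ is the head of a rule whose body is true in $I$. Hence no atom $r(0,\cdot)$ is in $I$, and $v(0,0)$ is its only atom $v(0,\cdot)$. If $m>0$ and $v(m,a)\in I$, then $r(m,a+1)\notin I$. It follows that $r(m,a')$ and $v(m,a')$ are false for all $a'>a$. So $I$ has at most one atom $v(m,\cdot)$ for each $m$. If $b\in I$, then all $d(n)$ are in $I$, and the rules supporting them yield a run on $G$.

Conversely, take any sequence $a_0=0,a_1,\dots$. Collect $g[G]$, the least model of $H$, the atoms $v(m,a_m)$, the atoms $r(m,a)$ with $m>0$ and $a\le a_m$, the $d$-atoms derivable from these, and $b'$. The result is an answer set. If the sequence is a run on $G$, then all $d(n)$ are derived, and replacing $b'$ by $b$ gives another answer set.

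Thus an answer set always exists, and one contains $b$ iff $G\notin A$. ∎

**Proof of Theorem 2.** For $G\subseteq\omega$, put
$$\Phi_G=\{\mathbf{not}\,b\}\cup\{\mathbf{not}\,\neg g(n):n\in G\}.$$
The reduct of $\mathit{Epi}(P,b)$ by $\Phi_G$ consists of $P$, the rules $g(n)\leftarrow\top$ for $n\in G$, and the rules
$$g(n)\leftarrow\neg\neg g(n)\ \ (n\notin G),\qquad\bot\leftarrow\neg\top,\qquad\bot\leftarrow\neg\neg b\wedge\neg b.$$
The rules in the last display hold in every interpretation and never derive a new atom. So the reduct has the answer sets $AS(P\cup g[G])$.

Let $\mathcal A$ be a candidate. By (11), some member lacks $b$. Applying (12) to that member shows that $\mathbf M\,b$ is false, so no member contains $b$. Hence $\Phi_{\mathcal A}=\Phi_G$ for some $G$. It follows that $\mathcal A=AS(P\cup g[G])$ and that $G$ is accepted.

Conversely, let $G$ be accepted, and put $\mathcal A=AS(P\cup g[G])$. This collection is nonempty, no member contains $b$, and the $g$-atoms of every member are exactly $g[G]$. So $\Phi_{\mathcal A}=\Phi_G$, and $\mathcal A$ is a candidate.

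The statement about world views follows because $\Phi_G\subsetneq\Phi_{G'}$ iff $G\subsetneq G'$. ∎

**Proof of Lemma 3.** Number the ground atoms, formulas and rule instances effectively, so that $I$, $\Phi$ and $sel$ are coded by subsets of $\omega$.

(1) The rules of $\Pi^\Phi$ are computable from $\Pi$ and $\Phi$. So "$I$ is a model" and "$sel$ is a selection function for $I$" are arithmetical. By compactness, $T^\infty\cup\neg I^-\models p$ holds iff there are a finite $\Delta\subseteq\neg I^-$ and rules $r_1,\dots,r_m$ with bodies true in $I$ such that

- $\Delta\cup\{sel(r_1),\dots,sel(r_{j-1})\}\models body(r_j)$ for all $j\le m$, and
- $\Delta\cup\{sel(r_1),\dots,sel(r_m)\}\models p$.

This condition is arithmetical. Quantifying over $sel$ gives a $\Sigma^1_1$ condition. For normal programs $sel$ is unique, and the quantifier is not needed.

(2) In general, $I$ is an answer set iff it is well-supported and no $J\subsetneq I$ is. This is the conjunction of a $\Sigma^1_1$ and a $\Pi^1_1$ condition, and hence $\Sigma^1_2$.

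For a normal program, let $I$ be well-supported and let $J\subseteq I$ be a model. Then $J\models\neg I^-$, and by induction $J\models T^i$ for all $i$. So $J$ contains every $p\in I$. Thus every well-supported model is an answer set, and (1) applies.

(3) A set $\Phi\subseteq Ep(\Pi)$ is a candidate guess iff

- $\Pi^\Phi$ has an answer set;
- for every $\mathbf{not}\,F\in\Phi$, some answer set of $\Pi^\Phi$ falsifies $F$; and
- for every $\mathbf{not}\,F\in Ep(\Pi)\setminus\Phi$, none does.

By (2) and (F1), the first two conditions are $\Sigma^1_k$ and the third is $\Pi^1_k$.

(4) By (3), being a candidate guess and not being one are both $\Pi^1_{k+1}$. So is the statement that $\Phi$ is a candidate guess and no proper superset of $\Phi$ is. ∎

**Proof of Theorem 3.**

*Upper bounds.* Let $k$ be as in Lemma 3. An epistemic-free program outputs $X$ iff some answer set has output $X$, which is a $\Sigma^1_k$ condition. An epistemic program outputs $X$ iff there is a world view guess $\Phi$ such that, for all $n$, we have $n\in X$ exactly when all answer sets of $\Pi^\Phi$ contain $o(n)$. The condition on $(\Phi,X)$ is $\Pi^1_{k+1}$, so the represented family is $\Sigma^1_{k+2}$.

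*The case $\ell=1$.* Take the normal program in the proof of Lemma 2 for $A=2^\omega\setminus\mathcal F$, and rename $g$ to $o$. Add $o(N)\leftarrow\neg o'(N)$, $o'(N)\leftarrow\neg o(N)$ and $\bot\leftarrow\neg b$. The first two rules supply an arbitrary input. The constraint keeps exactly the inputs on which there is a run, that is, the members of $\mathcal F$.

*The cases $\ell=2,3,4$.* Write
$$\mathcal F=\{X:\exists Y\,\forall Z\,\neg R(X,Y,Z)\},$$
where $R$ is $\Sigma^1_1$, $\Pi^1_1$ or $\Pi^1_2$, respectively. For $\ell=2$, the variable $Z$ is a dummy.

For a unary predicate $q$ and a number $c<7$, let $O(q,c)$ be the program
$$\mathit{idx}(0,c),\qquad \mathit{idx}(N{+}1,S{+}7)\leftarrow \mathit{idx}(N,S),\qquad o(N)\leftarrow \mathit{idx}(N,S)\wedge q(S).$$
Suppose it is added to a simple epistemic-free ground program in which $\mathit{idx}$ and $o$ do not occur. This affects neither the satisfaction nor the firing of the old rules. Each well-supported model $I$ is just extended by the atoms $\mathit{idx}(n,7n+c)$ and by those $o(n)$ with $q(7n+c)\in I$. The extension preserves and reflects inclusion, so answer sets correspond as well.

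For $\ell=2$, take the program of Corollary 1 for $C(R)$ and add $O(u,0)$. Its outputs are the first components of the minimal members of $C(R)$. By Lemma 1, they form $\mathcal F$.

For $\ell=3,4$, let $A=\{\bar U:U\in C(R)\}$. By Lemma 1, $A$ is $\Pi^1_1$ or $\Pi^1_2$, respectively. Its maximal members are the sets
$$\langle\bar X,X,\bar Y,Y,\emptyset,\emptyset,\emptyset\rangle\quad\text{with}\quad\forall Z\,\neg R(X,Y,Z).$$
Lemma 2 gives a pair $(P,b)$ accepting exactly $A$, with $P$ normal if $\ell=3$. The pair $(P\cup O(g,1),b)$ accepts the same sets. By Theorem 2, $\mathit{Epi}(P\cup O(g,1),b)$ represents the family of second components of the maximal members of $A$, which is $\mathcal F$.

All these constructions are effective. ∎

**Proof of Corollary 2.** Membership follows from Lemma 3, as in the preceding proof. For hardness, let $B\subseteq\omega$ be $\Sigma^1_\ell$. Given $n$, use Theorem 3 to compute a program representing $\{X: n\in B\}$. It has an answer set, respectively a world view, iff $n\in B$.

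The fact $d(0)$ is true in all of these, so it is true in some iff $n\in B$. A fresh atom is true in none of them, so it is true in all iff $n\notin B$. ∎

**Proof of Theorem 4.**

*Membership.* The second row follows from Lemma 3. For the first row, let $P$ be simple and epistemic-free. Then $I$ is a GL answer set iff $I$ is a model of the GL-reduct $P^I$ and $P^I\cup\neg I^-\models p$ for every $p\in I$, where rules are read as classical clauses. By compactness, this condition is arithmetical in $P$ and $I$. So the proofs of Lemma 3(3) and 3(4) apply with $k=1$. The proof of Lemma 3(3) also applies to G91, whose modal reduct is computable from the guess.

*Hardness with (RP2).* Use Corollary 2. The GL and rational answer sets of simple normal programs coincide, so the $\Sigma^1_3$ bound transfers to the first row.

*Hardness without (RP2).* Let $k\in\{1,2\}$, and let $B=\{n:\exists G\,A(n,G)\}$ with $A\in\Pi^1_k$. Given $n$, Lemma 2 effectively yields a pair $(P,b)$ accepting $\{G:A(n,G)\}$, with $P$ normal if $k=1$. By Theorem 2, $\mathit{Epi}(P,b)$ has a candidate iff $n\in B$.

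For G91, use the same program with $k=1$. Rules (11) and (12) again make $b$ false throughout any (nonempty) world view. The modal reduct is then $P\cup g[G]$, where $G$ is the set of all $n$ for which $\mathbf M\,g(n)$ is true. So the G91 world views are exactly the candidates described in Theorem 2. ∎

**Proof of Theorem 5.** The preceding constructions depend only on the defining formulas, and their correctness was proved in ZFC.

(1) By (F5), the family $\{X:X\notin L\}$ is $\Pi^1_2$, and hence $\Sigma^1_3$. Let $\Pi_1$ be the normal epistemic program that represents it by Theorem 3.

(2) The family
$$A=\{\emptyset\}\cup\{\langle\{0\},X,\bar X\rangle:X\notin L\}$$
is $\Pi^1_2$. Take $(P,b)$ from Lemma 2, and put $\Pi_2=\mathit{Epi}(P,b)$ and $p=g(0)$. If $2^\omega\subseteq L$, then $A=\{\emptyset\}$. Otherwise, the maximal members of $A$ are its nonempty members, since these are pairwise incomparable, and each of them contains $0$. The claim follows from Theorem 2.

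(3) By (F5), the family $\{X:\forall Y\ Y\in L[X]\}$ is $\Pi^1_3$, and hence $\Sigma^1_4$. Let $\Pi_3$ represent it. If $V=L$, the family contains $\emptyset$. If it contains some $X$, then by (F5) there is a bijection between $2^\omega$ and $\omega_1^{L[X]}\le\omega_1$, so CH holds. ∎

**Proof of Theorem 6.** By (F5) and (F6), there is a $\Pi^1_1$ relation $B$ that projects one-to-one onto $2^\omega\cap L$. Let $R(X,Y,Z)$ mean $(X,Y)\notin B$, and apply Corollary 1 to $C(R)$. By Lemma 1, the answer sets are in bijection with $B$.

Their number is therefore $|2^\omega\cap L|=|\omega_1^L|$. In $L$, this is $2^{\aleph_0}$. After adding $\aleph_2$ Cohen reals to $L$, it is $\aleph_1<2^{\aleph_0}$. After collapsing $\omega_1^L$ to $\omega$, it is $\aleph_0$.

The GL answer sets form an arithmetical family, by the proof of Theorem 4. Such a family is Borel, and every Borel set is countable or has cardinality $2^{\aleph_0}$. ∎

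**Proof of Theorem 7.**

(1) By Lemma 3(2) and 3(3), these statements are Boolean combinations of $\Sigma^1_2$ statements about $\Phi$. Apply (F4).

(2) By Lemma 3(4), the statement is $\Pi^1_2$. Apply (F4).

(3) The set $Ep(\Pi)$ is finite, so all its subsets lie in $V$. By (1), the two universes have the same candidate guesses, and hence the same maximal ones.

(4) Let $V'$ be obtained by a forcing $\mathbb P$, and choose an uncountable cardinal $\kappa\ge|\mathbb P|$ in $V$. Let $V''$ be an extension of $V'$ by the collapse $\mathrm{Col}(\omega,\kappa)$. The product $\mathbb P\times\mathrm{Col}(\omega,\kappa)$ has size $\kappa$ and makes $\kappa$ countable. Every such forcing is equivalent to $\mathrm{Col}(\omega,\kappa)$ (Jech, 2003, Chapter 26). So $V''$ is an extension of $V$ by this weakly homogeneous forcing. Consequently, every subset of $\omega$ definable in $V''$ without parameters belongs to $V$.

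The unique world view guess $\Phi$ of $\Pi$ in $V''$ is such a set. By Lemma 3(4), being a world view guess is a $\Pi^1_3$ property. By (F4), $\Phi$ is therefore a world view guess in both $V$ and $V'$. By assumption, it is the only one in each. ∎
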